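# Approximate Optimistic Policy Iteration: The Price of Policy Oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite γ-discounted MDPs with evaluation errors at most ε in max norm, Thiery & Scherrer (2010a) bound the asymptotic loss of optimistic policy iteration by 2γε/(1−γ)², whatever the weights given to the n-step backups. We study how far this bound can be improved when the policy converges, cycles, or stays fixed for a while. If the policy converges, we obtain the optimal constant for every choice of weights. For λ-Policy Iteration it is 2γ/(1−γ), which saves a horizon factor over the known bound for each fixed λ ∈ (0,1). For fixed weights with a finite mean, it is linear in the horizon if the backup lengths have greatest common divisor 1, and quadratic otherwise. If the policy cycles, no improvement is possible: the general bound is attained on two states for all weights, and on three states by the fixed-point version of Least-Squares λ Policy Iteration itself. Finally, for fixed λ ∈ (0,1) and γ → 1, we determine how long λ-Policy Iteration must keep a policy before its guarantee approaches that of the convergent case.

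## 1. Introduction

We consider the quality of the policies that approximate dynamic programming produces in a Markov Decision Process (MDP). Throughout, H = 1/(1−γ) denotes the horizon.

An **optimistic** policy iteration algorithm evaluates each greedy policy only partially, by averaging its n-step backups with weights λₙ. This family contains Value Iteration (VI), Policy Iteration (PI), Modified Policy Iteration (MPI; Puterman & Shin, 1978) and λ-Policy Iteration (λPI; Bertsekas & Ioffe, 1996). To justify their algorithm Least-Squares λ Policy Iteration (LSλPI), Thiery & Scherrer (2010a, Theorem 1) showed that errors of size ε cause an asymptotic loss of at most 2γH²ε in the whole family. In their experiments, the policy converges for some values of λ and oscillates, slowly or quickly, for others. They note that convergence allows a refined guarantee (see Thiery & Scherrer, 2010b). We ask what each of these behaviors is worth.

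When the policy **converges**, a direct contraction argument gives the constant 2γH/(1−β), where β = Σλₙγⁿ. For λPI this is the constant 2γ(1−λγ)H² of Scherrer (2013), who obtains 2γH under the stronger assumption that the values converge. Under policy convergence alone, 2γH is known for PI (Bertsekas, 2011). For VI it follows from the bound of Scherrer & Lesner (2012) on non-stationary policies. We find the optimal constant for all weights, and it separates algorithms that the earlier bounds treat alike. For instance, λPI with λ = 1/2 and MPI with two backups have the same mean depth, and at γ = 0.99 the direct constant is about 10,000 for both. The optimal constants are 198 and about 9,950.

When the policy **oscillates**, the constant 2γH² is known to be tight for PI (Bertsekas & Tsitsiklis, 1996, Example 6.4), VI (Scherrer & Lesner, 2012) and MPI (Lesner & Scherrer, 2013). These examples approach the constant along a chain of unbounded length, with a new policy at each step. Russo (2023) adapts the chain to PI with state aggregation. We show that two states and two policies attain the constant exactly, for all weights at once.

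A finite experiment can only show that a policy **persists** for some number τ of iterations. We bound the loss of such a policy from above and below for λPI. Figure 1 summarizes the results.

| Behavior of the policy | Earlier constant | This article |
|---|---|---|
| converges, λPI | 2γ(1−λγ)H² | 2γH, optimal |
| converges, any weights | 2γH/(1−β) | 2γHK with K explicit, optimal |
| cycles with period p ≥ 2, any weights | 2γH² | attained with p states |
| persists for τ iterations, λPI | known for λ = 0 and λ = 1 | upper and lower bounds for all λ |

*Figure 1.* Guarantees on the loss, in units of ε.

Section 2 fixes the notations. Sections 3, 4 and 5 treat the convergent, oscillating and intermediate cases.

## 2. Setting: optimistic policy iteration

We consider finite MDPs with expected reward R and discount factor γ ∈ (0,1). For a policy π, let $P_\pi$ be its transition matrix on state-action pairs, let $B_\pi Q=R+\gamma P_\pi Q$, and let $Q^\pi$ be the fixed point of $B_\pi$. The operator $BQ=\max_\pi B_\pi Q$ has fixed point $Q^*$. A policy π is greedy for Q if π(s) maximizes Q(s,·) in every state, and then $B_\pi Q=BQ$. The **loss** of π is $\|Q^*-Q^\pi\|_\infty$. We write max X for the largest entry of X, and we use the inequality $\max(BQ-BQ')\le\gamma\max(Q-Q')$.

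Let $(\lambda_n)_{1\le n\le\infty}$ be nonnegative weights that sum to 1, with the convention $B_\pi^\infty Q=Q^\pi$. A **run** starts from any $Q_0$ and satisfies

$$\pi_{k+1}\text{ is greedy for }Q_k,\qquad Q_{k+1}=\sum_n\lambda_nB_{\pi_{k+1}}^nQ_k+\epsilon_{k+1},\qquad\|\epsilon_{k+1}\|_\infty\le\epsilon .$$

We call the sum the **target**. Put $f(z)=\sum_{n<\infty}\lambda_nz^n$ and $\beta=f(\gamma)\le\gamma$. With $\pi=\pi_{k+1}$, the update reads

$$Q_{k+1}-Q^\pi=F_\pi(Q_k-Q^\pi)+\epsilon_{k+1},\qquad F_\pi=f(\gamma P_\pi).\tag{1}$$

The matrix $F_\pi$ is nonnegative and its rows sum to β.

λPI is the case $\lambda_n=(1-\lambda)\lambda^{n-1}$, with $\lambda_\infty=1$ when λ = 1. In this case

$$\beta=\frac{(1-\lambda)\gamma}{1-\lambda\gamma},\qquad\frac1{1-\beta}=(1-\lambda\gamma)H,$$

and the target is the fixed point of the operator $M_kQ=(1-\lambda)B_\pi Q_k+\lambda B_\pi Q$ of Bertsekas & Ioffe (1996).

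**Conventions for the examples.** By scaling, we take ε = 1 in all proofs. Our examples are deterministic, and most are easier to describe with state values.

A run $(V_k)$ on state values with errors at most 1 gives a run $Q_k(s,a)=R(s,a)+\gamma V_k(s')$, where s′ is the successor of (s,a). This run has the same policies and errors at most γ. Moreover $(Q^*-Q^\pi)(s,a)=\gamma(V^*-V^\pi)(s')$. The ratio of the loss to the error bound is therefore preserved if the worst state has a predecessor, and we can always add one.

Ties play no essential role. Lowering $Q_k(s,a)$ by δ for every $a\ne\pi_{k+1}(s)$ makes the greedy policy unique, leaves the next target unchanged, and increases ε by at most δ.

## 3. Convergent case: a renewal formula

Regard the weights as the law of the steps of an increasing random walk that starts at 0. The probability that the walk visits n is the **renewal sequence**

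$$u_0=1,\qquad u_n=\sum_{j=1}^n\lambda_ju_{n-j},\qquad\text{so that}\quad\sum_{n\ge0}u_nz^n=\frac1{1-f(z)}.$$

Let $d_n=u_n-u_{n-1}$, with $u_{-1}=0$, and define

$$K=\sum_{n\ge0}\gamma^n\max(d_n,0).$$

Since $\sum\gamma^nu_n=H\sum\gamma^nd_n$, we have

$$\gamma\sum_{n\ge0}\gamma^nu_n+\gamma H\sum_{n\ge0}\gamma^n|d_n|=2\gamma HK.\tag{2}$$

### 3.1. Performance bound

**Theorem 1 (Optimal bound for a convergent policy).** *If a run satisfies $\pi_k=\pi$ for all large k, then*

$$\|Q^*-Q^\pi\|_\infty\le\frac{2\gamma}{1-\gamma}\,K\,\epsilon .$$

*For every γ and every choice of weights, no smaller constant is valid, even for deterministic MDPs and runs in which $Q_k$ is constant.*

*Proof of the bound.* The values need not converge, so we first average them. Write $P=P_\pi$, $F=F_\pi$ and $X_k=Q_k-Q^\pi$. From some index $k_0$ on, π is greedy for $Q_k$ and $X_{k+1}=FX_k+\epsilon_{k+1}$. In particular $(X_k)$ is bounded.

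Let $\bar X_N$ and $\bar e_N$ be the averages of $X_k$ and $\epsilon_{k+1}$ over $k_0\le k<k_0+N$. Then

$$(I-F)\bar X_N=\bar e_N+(X_{k_0}-X_{k_0+N})/N .$$

Along a subsequence, these averages converge to vectors X and e with $\|e\|_\infty\le1$ and $(I-F)X=e$. Hence

$$X=\sum_nu_n(\gamma P)^ne,\qquad(I-\gamma P)X=\sum_nd_n(\gamma P)^ne.\tag{3}$$

The set of vectors for which π is greedy is closed and convex, so it contains $\bar Q=Q^\pi+X$. It follows that

$$B\bar Q-Q^\pi=\gamma PX,\qquad B\bar Q-\bar Q=-(I-\gamma P)X.$$

We also have

$$\max(Q^*-B\bar Q)\le\gamma\max(Q^*-\bar Q)\le\gamma\max(Q^*-B\bar Q)+\gamma\max(B\bar Q-\bar Q),$$

so that $\max(Q^*-B\bar Q)\le\gamma H\|(I-\gamma P)X\|_\infty$. Adding $B\bar Q-Q^\pi$ gives

$$0\le Q^*-Q^\pi\le\gamma\|X\|_\infty+\gamma H\|(I-\gamma P)X\|_\infty .$$

Equations (3) and (2) conclude. ∎

*Proof of optimality.* Take states $c_0,\dots,c_N,v,w$ with N ≥ 1. The policy π makes the moves $c_i\to c_{\min(i+1,N)}$, v → w and w → w, all with reward 0. Thus $V^\pi=0$.

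Define the error e by $e(c_i)=-1$ if $d_i>0$, and e = 1 in all other states. Let $V=(I-F_\pi)^{-1}e$, and add two actions:

- a loop at $c_0$, with reward $\gamma(V(c_1)-V(c_0))$;
- a move $v\to c_0$, with reward $\gamma(V(w)-V(c_0))$.

With respect to V, each of them ties with the action of π. So $V_k=V$ and $\pi_k=\pi$ form a run with constant error e. Using the two new actions and the identity 1 + γH = H, we get

$$V^*(v)\ge\gamma\big(V(w)-V(c_0)\big)+\gamma^2H\big(V(c_1)-V(c_0)\big)=\gamma V(w)+\gamma H\big(\gamma V(c_1)-V(c_0)\big).$$

By the expansions (3) and the bound $|d_n|\le1$, we have $V(w)=\sum\gamma^nu_n$ and

$$\gamma V(c_1)-V(c_0)=-\sum_n\gamma^nd_n\,e(c_{\min(n,N)})\ge\sum_n\gamma^n|d_n|-2\gamma^{N+1}H .$$

By (2), the loss is at least $2\gamma HK-2\gamma^{N+2}H^2$, and N is arbitrary. ∎

### 3.2. Influence of the weights

Since $d_0=1$ and $d_n\le u_n$, we always have 1 ≤ K ≤ 1/(1−β). Both extremes occur for standard algorithms.

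**Corollary 2 (Weights that benefit from convergence).**

1. *K = 1 if and only if $(u_n)_{n\ge0}$ is nonincreasing. This holds for λPI, for every λ ∈ [0,1].*
2. *Consider the λ-return truncated at depth m ≥ 2, that is, $\lambda_n=(1-\lambda)\lambda^{n-1}$ for n < m and $\lambda_m=\lambda^{m-1}$. Then $K=1/(1-(\lambda\gamma)^m)$. In particular, MPI with m ≥ 2 backups has $K=1/(1-\gamma^m)$.*
3. *Fix weights with a finite mean $\bar n=\sum n\lambda_n$, let $g=\gcd\{n:\lambda_n>0\}$, and let γ → 1. If g = 1, the optimal constant 2γHK is Θ(H). If g ≥ 2, it equals 2γH/(1−β), which is asymptotic to $2H^2/\bar n$.*

*Proof.* Let $t(z)=(1-f(z))/(1-z)$. The coefficient of $z^j$ in t is $\sum_{n>j}\lambda_n$, and $\sum d_nz^n=1/t(z)$.

(1) The equivalence follows from $d_0=1$. For λPI, 1/t(z) = 1 − λz.

(2) Here $t(z)=\sum_{j<m}(\lambda z)^j$, so $1/t(z)=(1-\lambda z)/(1-(\lambda z)^m)$. As m ≥ 2, this gives $d_{im}=\lambda^{im}$ and $d_{im+1}=-\lambda^{im+1}$ for i ≥ 0, and all other coefficients vanish.

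(3) If g ≥ 2, then $u_n=0$ unless g divides n. Hence $\max(d_n,0)=u_n$ for all n, and K = 1/(1−β). Moreover $(1-\beta)H=t(\gamma)\to\bar n$.

If g = 1, we use the classical argument of Erdős, Feller & Pollard (1949). The coefficients of t are summable, and $t(1)=\bar n>0$. If |z| ≤ 1 and f(z) = 1, then $z^n=1$ whenever $\lambda_n>0$, so z = 1. Thus t has no zero in the closed unit disc. Wiener's theorem states that the reciprocal of such a power series has absolutely summable coefficients. Therefore $1\le K\le\sum|d_n|<\infty$ uniformly in γ. ∎

### 3.3. Discussion

The errors in the example of Theorem 1 can be produced by a least-squares fit. Take its state-action form, with constant error e. Give each state an unreachable twin that has the same transitions and rewards R(s,a) + 2e(s,a). Aggregate each pair with its twin, using uniform weights. The two targets differ by 2e, so the fit makes the error e on the original pair and −e on the twin. The quadratic loss of MPI at convergence thus occurs with plain state aggregation.

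## 4. Oscillating case: short cycles

One might expect the optimal constant to grow gradually from 2γHK to 2γH² as the cycle of policies gets longer. In fact it reaches 2γH² at period two.

### 4.1. Arbitrary weights

**Theorem 3 (Every period attains the general bound).** *For every γ and p ≥ 2, there is a deterministic MDP with p states on which every choice of weights has a run with the following properties. The policies cycle with minimal period p, and each of them has loss exactly 2γH²ε.*

*Proof.* The states are the integers modulo p, and an action chooses the next state. The moves j → j−1 have reward 0. All other moves, including the loops, have reward −2γH. Thus $V^*=0$. The policy $\pi^{(i)}$ that sends every state to i has loss 2γH², reached in state i.

Suppose that $V_k=\kappa+2H\mathbf 1_i$ for some constant κ, where $\mathbf 1_i$ is the indicator of state i. A move to i is worth at least −2γH + γ(κ + 2H) = γκ. Any other move is worth at most γκ. So $\pi^{(i)}$ is greedy.

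Under $\pi^{(i)}$ all states have the same successor. Whatever the weights, the target is therefore the immediate reward plus a constant, so it has the form $\kappa'+2\gamma H\mathbf 1_{i+1}$. Add the error +1 in state i+1 and −1 elsewhere. As 2γH + 2 = 2H, we obtain

$$V_{k+1}=(\kappa'-1)+2H\mathbf 1_{i+1}.$$

The result follows by induction from $V_0=2H\mathbf 1_0$. ∎

The proof also applies when the weights change from one iteration to the next.

### 4.2. LSλPI

The errors above are chosen by an adversary, whereas those of LSλPI are determined by its features. Given features $\phi_i$ and a distribution μ on state-action pairs, the fixed-point method (FP) of LSλPI chooses $Q_{k+1}$ in the span of the features so that $Q_{k+1}-M_kQ_{k+1}$ is μ-orthogonal to each feature. Since the target is the fixed point of $M_k$, the error $\epsilon_{k+1}$ is the unique solution of

$$Q_{k+1}-M_kQ_{k+1}=(I-\lambda\gamma P_{\pi_{k+1}})\,\epsilon_{k+1}.\tag{4}$$

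**Theorem 4 (LSλPI attains the general bound).** *For every γ and λ ∈ [0,1], there are an MDP with three states and two actions, two features, a distribution μ with full support, an initialization and a fixed tie-breaking rule such that FP, run with exact expectations, alternates between two policies. At every iteration, $\|\epsilon_k\|_\infty=1$ and the loss is 2γH².*

*Proof.* The states are s ∈ {−1,0,1} and the actions are a ∈ {−1,1}. Action a leads to state a. Set

$$R(s,a)=\rho-Hsa,\qquad\rho=-\lambda\gamma-\gamma(1-2\lambda)H,$$

$$\phi_1(s,a)=sa,\qquad\phi_2(\pm1,a)=a,\qquad\phi_2(0,a)=\gamma^2a .$$

Under μ the actions are uniform, and the states −1, 0, 1 have masses proportional to γ³/2, 1, γ³/2. Ties are broken in favor of a = s.

For θ = ±1, let $Q_\theta=-H\phi_1+\theta H\phi_2$. We have $Q_\theta(s,a)=Ha(\theta-s)$ for s ≠ 0, and $Q_\theta(0,a)=\gamma^2H\theta a$. So the greedy policy π always plays θ.

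We claim that FP maps $Q_\theta$ to $Q_{-\theta}$. Since $Q_{\pm\theta}(a,\theta)=-H\theta a\pm H$, we get

$$M_kQ_{-\theta}(s,a)=-Hsa-\gamma H\theta a-\lambda\gamma .$$

Therefore $Q_{-\theta}-M_kQ_{-\theta}=e+\lambda\gamma$, where

$$e(\pm1,a)=-\theta a,\qquad e(0,a)=\gamma\theta a .$$

Both features are orthogonal to constants. By symmetry in s, we have $\langle e,\phi_1\rangle_\mu=0$. Also $\langle e,\phi_2\rangle_\mu$ is proportional to −γ³θ + γ³θ = 0. So $Q_{-\theta}$ solves the FP equations.

The solution is unique. Indeed $P_\pi\phi_1=\theta a$ and $P_\pi\phi_2=\theta$, so the matrix with entries $\langle\phi_i,(I-\lambda\gamma P_\pi)\phi_j\rangle_\mu$ is triangular, with positive diagonal entries $\|\phi_i\|_\mu^2$. This proves the claim.

As $P_\pi e=-1$, we have $e+\lambda\gamma=(I-\lambda\gamma P_\pi)e$. By (4), the error is e, whose norm is 1. Finally, from state θ the optimal policy earns ρ + H at each step, while π earns ρ − H. These are the largest and smallest rewards, so the loss is 2γH², reached at the pairs (s,θ). ∎

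## 5. Intermediate case: persistent policies

We now restrict attention to λPI. For τ ≥ 1, consider the indices k such that $\pi_{k+1}=\dots=\pi_{k+\tau}$. Let $L_\tau$ be the smallest constant such that, on every finite MDP and in every run with infinitely many such indices, the limit superior of the loss of $\pi_{k+1}$ along them is at most $L_\tau\epsilon$.

### 5.1. Performance bound

**Theorem 5 (Loss of a persistent policy).** *For λPI with λ ∈ [0,1] and τ ≥ 1, let $\xi=\gamma\beta^{\tau-1}$, with 0⁰ = 1. Then*

$$1+\lambda\gamma H\xi\;\le\;\frac{L_\tau}{2\gamma H}\;\le\;\min\left\{1+H\xi,\ \frac{1+\lambda\gamma H\xi}{1-\xi}\right\}.$$

*The lower bound holds even for periodic runs on deterministic MDPs.*

The two sides differ by a factor of at most min{1/(λγ), 1/(1−ξ)}. For τ = 1, the upper bound is the general constant 2γH². For λ = 0, it is the constant $2\gamma H/(1-\gamma^\tau)$ of Scherrer & Lesner (2012).

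*Proof of the upper bound.* Define

$$l_k=\max(Q^*-Q_k),\qquad o_k=\max(Q_k-Q^*),\qquad b_k=\max(Q_k-BQ_k).$$

*Step 1: arbitrary iterations.* This step is the usual error propagation (see Scherrer, 2013). Let $\pi=\pi_{k+1}$ and $P=P_\pi$. We have $B_\pi^nQ_k\le Q^*+\gamma^no_k$. Equation (1) also gives

$$Q_{k+1}-B_\pi Q_{k+1}=F_\pi(Q_k-BQ_k)+(I-\gamma P)\epsilon_{k+1},$$

$$Q_{k+1}=BQ_k-\lambda\gamma P(I-\lambda\gamma P)^{-1}(Q_k-BQ_k)+\epsilon_{k+1}.$$

These three relations yield, in order,

$$o_{k+1}\le\beta o_k+1,\qquad b_{k+1}\le\beta b_k+1+\gamma,\qquad l_{k+1}\le\gamma l_k+\frac{\lambda\gamma}{1-\lambda\gamma}b_k+1 .$$

The limits superior of $o_k$, $b_k$ and $l_k$ are thus at most (1−λγ)H, (1+γ)(1−λγ)H and H + λγ(1+γ)H², respectively. Using (1+γ)H = 1 + 2γH = 2H − 1, we get

$$\limsup\,(l_k+Hb_k)\le2H^2,\qquad\limsup\,(l_k+o_k)\le2H+2\lambda\gamma^2H^2.\tag{5}$$

*Step 2: repeated iterations.* Suppose that $\pi_{k+1}=\dots=\pi_{k+\tau}=\pi$, and put $y_j=\max(Q_j-Q^\pi)$. For k ≤ j ≤ k+τ−2, the policy π is greedy for both $Q_j$ and $Q_{j+1}$. In Equation (4), which holds for every run of λPI, we may then replace both occurrences of $B_\pi$ in $M_jQ_{j+1}$ by B:

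$$Q_{j+1}=(1-\lambda)BQ_j+\lambda BQ_{j+1}+(I-\lambda\gamma P)\epsilon_{j+1}.$$

Hence $l_{j+1}\le(1-\lambda)\gamma l_j+\lambda\gamma l_{j+1}+1+\lambda\gamma$, that is,

$$l_{j+1}\le\beta l_j+\frac{1+\lambda\gamma}{1-\lambda\gamma}.$$

By (1), $y_{j+1}\le\beta y_j+1$. Since 2/(1−λγ) = 2H(1−β), adding the two inequalities gives

$$l_{j+1}+y_{j+1}-2H\le\beta\,(l_j+y_j-2H).\tag{6}$$

*Step 3: the loss.* Let ℓ be the loss of π and let J = k+τ−1. As π is greedy for $Q_J$,

$$Q^*-Q^\pi=(BQ^*-BQ_J)+(B_\pi Q_J-B_\pi Q^\pi)\le\gamma(l_J+y_J).$$

With (6), this gives $\ell\le2\gamma H+\xi\,(l_k+y_k-2H)$.

We bound $y_k$ in two ways. First, $Q_k-Q^\pi=(I-\gamma P)^{-1}(Q_k-BQ_k)$, so $y_k\le Hb_k$. By (5), in the limit,

$$\ell\le2\gamma H+2\xi H(H-1)=2\gamma H(1+H\xi).$$

Second, $y_k\le o_k+\ell$. By (5), in the limit,

$$(1-\xi)\,\ell\le2\gamma H+2\lambda\gamma^2H^2\xi .\qquad∎$$

*Proof of the lower bound.* We use a burst of policy changes to lower the estimated value of a good region. A bad action then remains greedy until this estimate recovers.

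Let $\Delta_i=2(1-\gamma^i)H$, so that $\Delta_0=0$ and $\Delta_{i+1}=\gamma\Delta_i+2$. The MDP has a ladder of states 0,…,N and two more states v and w. Rewards are the negatives of the following costs.

- From any ladder state, one can move to any ladder state i at cost $\gamma\Delta_i$. As exceptions, the moves i+1 → i and N → N are free.
- State w is absorbing, at no cost.
- From v, one can move to 0 for free, or to w at a cost C ≥ 0 chosen below.

The costs $\gamma\Delta_i$ are those of the chain of Bertsekas & Tsitsiklis (1996). Every state has a free move, so $V^*=0$. We start from $V_0=0$. In the first two phases, the error is +1 at w and 0 at v. The values on the ladder and at w do not depend on C or on the choices made at v.

*Phase 1: the burst.* Suppose that i < N and that, on the ladder, $V_i=\kappa+\Delta_i\mathbf 1_i$ for a constant κ. This holds for i = 0. A move to i is worth at least γκ and any other move at most γκ, so sending the whole ladder to i is greedy.

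By the fixed-point equation of $M_i$, the target at i is $\beta V_i(i)-\gamma\Delta_i/(1-\lambda\gamma)$. The other ladder states have the same target, except i+1, whose target is larger by $\gamma\Delta_i$. Add the error +1 at i+1 and −1 on the rest of the ladder. Then $V_{i+1}$ is a constant plus $\Delta_{i+1}\mathbf 1_{i+1}$ on the ladder, and

$$V_{i+1}(i+1)=\beta V_i(i)-\frac{\lambda\gamma^2}{1-\lambda\gamma}\Delta_i+1 .$$

Since $V_{i+1}(w)=\beta V_i(w)+1$, the gap $G_i=V_i(w)-V_i(i)$ satisfies

$$G_0=0,\qquad G_{i+1}=\beta G_i+\frac{\lambda\gamma^2}{1-\lambda\gamma}\Delta_i .$$

Thus $G_N\ge0$, and $G_N\to2\lambda\gamma^2H^2$ as N → ∞.

*Phase 2: persistence.* For the next τ iterations, send the whole ladder to N, with error +1 at N and −1 on the rest of the ladder. State N exceeds all other ladder states by $\Delta_N$ at time N, and by $\Delta_{N+1}\ge\Delta_N$ afterwards. These moves therefore remain greedy.

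The states N and w now both have a free loop and the error +1, so the gap between them is multiplied by β at each iteration. For 0 ≤ j ≤ τ−1, it follows that

$$V_{N+j}(w)-V_{N+j}(0)\ge\Delta_N+\beta^{\tau-1}G_N .$$

Choose $C=\gamma\Delta_N+\xi G_N$. Then the move v → w is greedy at these τ iterations. The same policy is selected τ times in a row, and its loss is at least C.

*Phase 3: reset.* Set the errors to 0. The recursions of Step 1, without their error terms, show that the values converge to $V^*=0$. Once the target has norm at most 1, one error brings the value exactly to 0. We then repeat the three phases, which makes the run periodic.

As N → ∞, C tends to 2γH(1 + λγHξ). ∎

### 5.2. Influence of λ

Fix A > 1, and let $\tau_A$ be the smallest τ such that $L_\tau\le A\cdot2\gamma H$. This is how long a policy must persist for its guarantee to be within a factor A of the convergent one.

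**Corollary 6 (Waiting time).** *For fixed A > 1 and λ ∈ (0,1), as γ → 1,*

$$\tau_A=(1-\lambda)\,H\,\ln\frac{\lambda H}{A-1}+O(\ln H).$$

*In contrast, $\tau_A\le2$ for λ = 1, and $\tau_A\le\lceil H\ln\frac A{A-1}\rceil$ for λ = 0.*

*Proof.* By Theorem 5, the condition ξ ≤ (A−1)/(λγH) is necessary, and the condition ξ ≤ (A−1)/(λγH + A) is sufficient. For λ ∈ (0,1), both have the form

$$(\tau-1)\ln\frac1\beta\ge\ln\frac{\lambda H}{A-1}+O(1/H).$$

Moreover 1/ln(1/β) = 1/(1−β) + O(1) = (1−λ)H + O(1), which gives the estimate. For λ = 1, we have ξ = 0 when τ = 2. For λ = 0, we have $\xi=\gamma^\tau\le e^{-\tau/H}$, and the sufficient condition is ξ ≤ (A−1)/A. ∎

For long horizons, an intermediate λ thus needs a longer period of stability than either VI or PI. By Theorem 5, for fixed λ ∈ (0,1), a policy that has persisted for H iterations can still have a loss of order H²ε.

Thiery & Scherrer (2010a) suggest decreasing λ during a run. Inequality (6) holds with the current value of β, which is at most γ. A convergent policy therefore has loss at most 2γHε under any schedule of λ. By the remark after Theorem 3, no schedule improves the constant 2γH² for cycles.

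## Conclusion

For max-norm errors in finite MDPs, we determined the optimal performance bound of optimistic policy iteration when the policy converges and when it cycles with any given period. In the convergent case, the constant depends on the increases of a renewal sequence. It is smallest for λPI, and it is quadratic in the horizon for MPI with any fixed depth m ≥ 2. In the oscillating case, the bound of Thiery & Scherrer is already attained at period two, including by the fixed-point version of LSλPI.

For persistent policies in λPI, our bounds determine the waiting time but not the exact value of $L_\tau$. They are far apart when λ is small and τ is much shorter than the horizon. Our lower bound also relies on bursts of rapid policy changes, so the optimal constant remains open for runs in which every policy lasts at least τ iterations.
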